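# What Learning by Average Valuations Can Guarantee under Imperfect Information: A Minimax Theorem for Games with Exits

Claude

*Autonomous unpublished manuscript*

Abstract— **A player who learns by valuation in a repeated extensive-form game scores each move by the average payoff it has earned and favors moves with high scores. With perfect information, this is known to secure nearly the maxmin payoff. For every finite game with perfect recall, we define a number γ by backward induction and show that the logit learning rule secures nearly γ at low temperature. We then show that γ cannot be improved once the game has exits, meaning that the player may quit and the opponents may concede. Exits leave the maxmin payoff unchanged. With them, one strategy of the coordinated opponents holds every exploring and sufficiently myopic rule to nearly γ, almost surely and permanently. In one-shot games with private types, γ is the maxmin payoff of the game in which the player's type is disclosed, and it can be 0 when the true maxmin payoff is close to 1. As a consequence, there is a fixed two-player tree on which every map from average valuations to strategies, with probabilities bounded away from zero, misses the maxmin payoff by an absolute constant for some payoffs.**

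## I. INTRODUCTION

A basic requirement on a learning rule in a repeated game is safety: whatever the others do, the player should earn about the maxmin payoff of the stage game in the long run [1]. In a large extensive-form game one also wants a simple rule. Learning by valuation keeps one number per move, the average payoff of the rounds in which the move was made, and mostly makes moves whose number is near the best available. Tree search methods for games with hidden information use the same statistics [2]. This paper asks whether some way of responding to these averages is safe under imperfect information, and what the best response can achieve.

The closest references are [3] and [4]. The reference [3] shows that making a move of highest valuation, with a small probability of uniform exploration, is nearly safe in games with perfect information. The reference [4] observes that this rule is predictable, and hence exploitable, in matching pennies. It proposes the logit response as a remedy and proves that the resulting rule is nearly safe under perfect information. It leaves simultaneous moves and general imperfect information open.

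Rules that reweight payoffs by the inverse probabilities of the moves have small regret [5], [6] and are therefore nearly safe, but they do not use plain averages. Logit learning with plain averages is studied under self play in [7], and in decision problems with similarity classes in [8], [9]. The losses found in [8], [9] come from pooling different moves, whereas here every move has its own valuation.

Several ways of manipulating a learner are also known. The reference [10] forces linear regret on bandit algorithms driven by empirical means, and [11] exploits a learner by paying first and collecting later. The reference [12] shows that payoffs passed up from lower nodes can mislead a tree search, and [13] studies robust learning for an agent with a private type. Our construction is related to the ideas in [10]–[12]. It must do more than create regret, because it has to push the player below the maxmin payoff using only the moves of a fixed game.

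Our main contribution is a minimax theorem. We define a number $\gamma(G)$ for each finite game $G$ with perfect recall and show that the logit learning rule nearly secures it. In the game with exits, the opponents can hold every exploring and sufficiently myopic rule to nearly $\gamma(G)$. The rule may know the game, use the whole history, and choose among nearly best moves in any way. In these games, therefore, the rule proposed in [4] is asymptotically optimal among such rules, while the optimum can be far below the maxmin payoff.

Section II describes the model. Section III states the results, Section IV evaluates them in examples, and Section V concludes. The proofs are in the Appendix.

Notation: $|A|$ is the size of a finite set $A$, and $(x)^+=\max\{x,0\}$.

## II. SETUP AND MOTIVATION

### A. Stage Game

The stage game $G$ is a finite extensive-form game with perfect recall. Simultaneous moves are allowed, and all chance moves have positive probability. One player, the *learner*, has a payoff function $f:Z\to[0,1]$ on the terminal nodes. The other strategic players, of whom there is at least one, are the *opponents*. They may coordinate their randomization, and $Y$ denotes the set of distributions over their pure strategy profiles. The learner's maxmin payoff is $\rho(G)$.

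The learner's information sets are denoted by $h$, and $A(h)$ is the set of moves at $h$. These sets of moves are disjoint. The *height* $\ell(h)$ is the largest number of moves the learner can make from $h$ on, and $L\ge1$ is the largest height. An information set is *initial* if no move of the learner precedes it.

A *stop* is an information set of the learner or a terminal node. Let $Y(h)$ consist of those $y\in Y$ under which the learner can reach $h$. For $c\in A(h)$ and $y\in Y(h)$, let $P_y(x|c)$ be the probability that the next stop is $x$, given that $c$ is made. By perfect recall it does not depend on the learner's strategy. Let $P_y(x|\emptyset)$ be the probability that the first stop is $x$. For a function $\varphi$ on stops, put

$$W_c[\varphi]=\min_{y\in Y(h)}\sum_x P_y(x|c)\varphi(x),$$

and define $W_\emptyset$ likewise with $y\in Y$. Also put

$$\mu(h)=\min_{y\in Y(h)}\max_{c\in A(h)}\sum_{z\in Z}P_y(z|c)f(z). \tag{1}$$

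This is what the learner can ensure at $h$ by randomizing, if every continuation that calls for another move of the learner is counted as 0. The minima are attained, because the arrays $(P_y(\cdot|c))_{c\in A(h)}$ form the convex hull of those given by the pure profiles in $Y(h)$.

*Definition 1:* Set $\tau(z)=\gamma(z)=f(z)$ for $z\in Z$ and, by induction on height,

$$\tau(h)=\max_{c\in A(h)}W_c[\tau],\qquad \gamma(h)=\max\Big\{\mu(h),\ \max_{c\in A(h)}W_c[\gamma]\Big\}. \tag{2}$$

Finally, set $\tau(G)=W_\emptyset[\tau]$ and $\gamma(G)=W_\emptyset[\gamma]$.

The recursion for $\tau$ has the form of recursive multiple-priors utility [14], in which the worst case is chosen anew after each move. With perfect information, $\tau(G)=\gamma(G)=\rho(G)$.

*Definition 2:* The game *with exits*, $G^+$, is obtained from $G$ as follows. At every $h$ the learner gets an additional move, *quit*. Before play, an opponent secretly marks any subset of the learner's moves, quits included, as *conceded*. A conceded move ends the game with payoff 2. A quit that is not conceded ends it with payoff 0.

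The moves inherited from $G$ are called *real*. The learner can decline to quit and the opponents can decline to concede, so $\rho(G^+)=\rho(G)$.

### B. Repeated Game and Learning Rules

The stage game is played in rounds $t=1,2,\dots$. As in [4], a learning rule chooses each round's strategy from the history of terminal nodes. Let $\bar f_t$ be the learner's average payoff over the first $t$ rounds.

At any time, $N_c$ is the number of earlier rounds in which move $c$ was made, and $S_c$ is the total payoff of those rounds. The *valuation* of $c$ is $Q_c=S_c/N_c$, with an arbitrary value while $N_c=0$. The *logit learning rule* with temperature $\lambda>0$ makes each available move with probability proportional to $e^{Q_c/\lambda}$.

The *gap* of a move is the highest valuation at its information set minus its own valuation. The next definition is an averaged form of the asymptotic myopia of [15].

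*Definition 3:* A learning rule is *$\delta$-myopic* if, against every rule of the opponents, the following hold almost surely at each information set $h$ that is visited infinitely often.

1) Every move at $h$ is made infinitely often.
2) The average, over the visits to $h$, of the gap of the move made has limit superior at most $\delta$.

Suppose there are at most $k$ moves per information set. The logit rule is $(\lambda\ln k)$-myopic. The rule of [3] with exploration rate $\delta$ is $2\delta$-myopic. The upper confidence bound rule [16], run at each information set, is $0$-myopic.

The following game shows how private information can defeat all of these rules.

*Example 1:* Nature draws a type uniformly from $\{1,\dots,n\}$ and shows it only to the learner. The opponent guesses the type. The learner's only real move, *go*, pays 1 if the guess is wrong and 0 otherwise. Then $\rho(G)=1-1/n$ and $\gamma(G)=0$.

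In $G^+$, always going secures $1-1/n$. However, the opponent controls the valuation of each quit through concessions. While it is slightly above the valuation of go, that type rarely goes. The opponent can lower it for one type at a time and guess that type meanwhile. Each type then gathers its data on go mainly when go fails, although the opponent never knows the current type.

## III. MAIN RESULTS

The first result gives guarantees that hold with or without exits.

*Theorem 1:* Let the stage game be $G$ or $G^+$, with at most $k$ moves at each information set of the learner. Against every rule of the opponents, the following hold almost surely.

(a) Under any $\delta$-myopic rule,
$$\liminf_{t\to\infty}\bar f_t\ \ge\ \tau(G)-2L\sqrt\delta .$$

(b) Under the logit learning rule,
$$\liminf_{t\to\infty}\bar f_t\ \ge\ \gamma(G)-2L\sqrt{\lambda(2+\ln k)} .$$

Part (a) contains the maxmin theorems for averaging rules in [3] and [4]. Our main result is a converse to part (b) for all myopic rules at once.

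*Theorem 2:* For every $G$ and $\epsilon>0$, there are $\delta>0$ and a learning rule of the opponents in the repeated game $G^+$ such that, against every $\delta$-myopic rule,
$$\limsup_{t\to\infty}\bar f_t\ \le\ \gamma(G)+\epsilon\qquad\text{almost surely.}$$

Thus the best payoff that a $\delta$-myopic rule can guarantee in $G^+$ tends to $\gamma(G)$ as $\delta\downarrow0$, and the logit rule attains this limit. In particular, arbitrarily myopic rules can approach the maxmin payoff of $G^+$ if and only if $\gamma(G)=\rho(G)$.

If the strategy is a function of the valuations alone, as in [3] and [4], myopia need not be assumed. A *response map* on a game tree is any function from the vector of all the learner's valuations to behavior strategies, with all probabilities bounded away from zero. It need not be continuous, monotone or local.

*Theorem 3:* There are a two-player game tree and a constant $\epsilon_0>0$ with the following property. For every response map on that tree, there are payoffs in $[0,2]$ and a rule of the opponent under which, almost surely, $\limsup_t\bar f_t$ is at least $\epsilon_0$ below the learner's maxmin payoff. In this tree the learner has two types and makes one binary choice.

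*Remark 1:* Theorem 2 needs some assumption such as exits. In Example 1 without exits, the learner has no choice to make and secures $\rho(G)$. For games without exits we claim only the lower bounds of Theorem 1.

*Remark 2:* The $\delta$ produced by our proof is extremely small, and we have not optimized it. This does not matter for $0$-myopic rules. The modified logit rule of [4] uses importance weights, and we make no claim about it.

## IV. EXAMPLES

*Normal-form games.* Here $\gamma(G)=\rho(G)$, so the logit rule is nearly safe. The rule of [3] is not, as the matching pennies argument in [4] shows. The term $\mu(h)$ in (2) is what the logit response adds to the guarantee shared by all myopic rules.

*Private types.* Suppose nature draws a profile of types, and each player sees only his or her own type and then moves once, simultaneously with the others. Let $\pi(h)$ be the probability of the learner's type $h$. Every next stop is terminal, so
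$$\gamma(G)=\sum_h\pi(h)\mu(h).$$
This is the maxmin payoff of the game in which the learner's type is announced to the opponents. With exits, a myopic learner's guarantee therefore gains nothing from the secrecy of the type. In Example 1 the learner is held near 0, although a pure strategy secures $1-1/n$.

*Simultaneous moves.* The learner hides in one of $n$ places while the opponent searches one. Both choices are revealed. The learner then makes a final move, *collect*, which pays 1 if the search failed and 0 otherwise. We have $\rho(G)=1-1/n$. No next stop after the first move is terminal, so $\mu=0$ at the root and $\gamma(G)=0$.

Add quits, and let the opponent decide on conceding just after each node at which the learner moves. The result is a game with simultaneous moves in the sense of [4]. It has the same maxmin payoff, and the opponent's rule from Theorem 2 is available in it. Hence Theorem 2 of [4] does not extend to simultaneous moves, for the logit rule or for any other sufficiently myopic rule. Here the opponent overpays at the later nodes and takes the excess back whenever the valuations at the root are nearly tied.

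## V. CONCLUSION

In finite games with perfect recall and exits, myopic learning by average valuations has a limiting value, given by the recursion (2), and the logit learning rule attains it. This value equals the maxmin payoff in perfect-information games and in normal-form games. It can be far lower when the learner has a private type or moves again after a simultaneous move. A rule that is safe in all games must therefore sometimes act against its own average payoffs in a positive fraction of the rounds. Exact guarantees without exits, and good bounds on $\delta$, remain open.

## APPENDIX

Below, "the strong law" is the strong law of large numbers for martingales with bounded increments. Limit statements hold almost surely.

### A. Proof of Theorem 1

*Lemma 1:* Let $h$ be visited infinitely often, and let $v\le1$ and $\delta>0$. Suppose the average of $(v-Q_c)^+$ over the visits to $h$, where $c$ is the move made, has limit superior at most $\delta$. Then the average payoff over these visits has limit inferior at least $v-2\sqrt\delta$.

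*Proof:* Call a visit poor if $Q_c<v-\sqrt\delta$. Asymptotically, at most a fraction $\sqrt\delta$ of the visits are poor. For each move, consider its latest play at a visit that is not poor, if there is one. Its earlier plays have average payoff at least $v-\sqrt\delta$. All but one of its remaining plays are at poor visits, and each pays at least $0\ge v-1$. Now sum over the moves. ∎

*Lemma 2:* Under the logit rule, if $h$ is visited infinitely often, then the hypothesis of Lemma 1 holds with $v=\mu(h)$ and $\delta=\lambda(2+\ln k)$.

*Proof:* By the minimax theorem applied to (1), there is a distribution $\sigma$ on $A(h)$ such that $\sum_c\sigma_c\sum_zP_y(z|c)f(z)\ge v$ for all $y\in Y(h)$. Define
$$\Phi=\sum_c\sigma_cN_ce^{(v-Q_c)/\lambda},\qquad \Lambda=\lambda\ln\sum_ce^{Q_c/\lambda},\qquad \xi=\frac{\Lambda-v}{\lambda},$$
where the sum in $\Lambda$ runs over all moves at $h$. Move $c$ has probability $e^{(Q_c-\Lambda)/\lambda}$. Valuations are bounded, so these probabilities are bounded below and every $N_c$ tends to infinity.

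If $c$ is made and pays $r$, then $Q_c$ changes by $(r-Q_c)/(N_c+1)$. Hence $N_ce^{(v-Q_c)/\lambda}$ changes by
$$e^{(v-Q_c)/\lambda}\Big(1-\frac{r-Q_c}{\lambda}\Big)+o(1).$$

Condition on the history, on the opponents' pure choices in the current round, and on reaching $h$. Let $r_c$ be the expected payoff of move $c$. Payoffs are nonnegative and concessions pay 2, so $\sum_c\sigma_cr_c\ge v$. Since $Q_c\le\Lambda$, the expected change of $\Phi$ is
$$e^{-\xi}\sum_c\sigma_c\Big(1-\frac{r_c-Q_c}{\lambda}\Big)+o(1)\ \le\ (1+\xi)e^{-\xi}+o(1).$$

We have $(1+\xi)e^{-\xi}\le2-(-\xi)^+$, because the left side is always at most 1 and is at most $1+\xi$ when $\xi<-1$. As $\Phi$ is nonnegative and has bounded increments, the strong law shows that the average of $(v-\Lambda)^+$ has limit superior at most $2\lambda$.

For the move made, the conditional expectation of $\Lambda-Q_c$ is $\lambda$ times the entropy of the choice, which is at most $\lambda\ln k$. Finally, $(v-Q_c)^+\le(v-\Lambda)^++\Lambda-Q_c$. ∎

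To prove part (b), take $\delta=\lambda(2+\ln k)$. We show by induction on height that, at each $h$ visited infinitely often, the average payoff has limit inferior at least $\gamma(h)-2\ell(h)\sqrt\delta$.

If $\gamma(h)=\mu(h)$, apply Lemmas 1 and 2. Otherwise $\gamma(h)=W_c[\gamma]$ for some real move $c$, which is made infinitely often. To each play of $c$ attach the value of $\gamma$ at the next stop, or 2 if the play is conceded. By the strong law, the average of these numbers has limit inferior at least $W_c[\gamma]$. The induction hypothesis then gives
$$\liminf Q_c\ \ge\ v:=\gamma(h)-2(\ell(h)-1)\sqrt\delta .$$
So the highest valuation at $h$ is at least $v-o(1)$. By myopia, Lemma 1 applies and completes the induction.

The same averaging over the first stop proves (b). For (a), replace $\gamma$ by $\tau$, so that Lemma 2 is not needed. The case $\delta=0$ follows by taking limits. ∎

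### B. Proof of Theorem 2

The opponents make the learner quit at the first opportunity and pay about $\gamma(h)$ for it on average. From time to time they run a finite script that pushes the valuations of real moves back below those of the quits. The script can fail if a rarely used move comes into use while it runs. We show that this cannot happen many times in a row.

**1) Constants.** It suffices to prove the bound $\gamma(G)+(5L+2)\epsilon$ for $\epsilon\le1/(20L)$. Put
$$u(z)=f(z),\qquad u(h)=\gamma(h)+5\epsilon\ell(h)\le\tfrac54,\qquad a(h)=u(h)-3\epsilon\ge2\epsilon .$$
By (1), (2) and continuity, there are full-support distributions $y_c,y_h,y_\emptyset\in Y$ such that, for all $h$ and $c\in A(h)$,
$$\sum_xP_{y_c}(x|c)u(x)\le a(h)-\epsilon, \tag{3}$$
$$\sum_{z\in Z}P_{y_h}(z|c)f(z)\le a(h)-\epsilon, \tag{4}$$
$$\sum_xP_{y_\emptyset}(x|\emptyset)u(x)\le\gamma(G)+(5L+1)\epsilon. \tag{5}$$

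Let $\kappa>0$ be a lower bound, under these finitely many distributions, on the probability of every possible first or next stop. Let $C$ be the set of all the learner's moves in $G^+$. Fix
$$\alpha\le\frac{\epsilon^2\kappa}{1000|C|}$$
with $1/\alpha$ an integer. A further constant $m\in(0,\alpha]$ is chosen in part 5.

Constants in $O(\cdot)$ depend only on $G$ and $\epsilon$. The symbol $\Delta$ denotes an increment over the interval of rounds under discussion.

**2) Floors.** The opponents assign each move $c$ a *floor* $q\in[0,7/4]$ and concede $c$ exactly when $S_c<q(N_c+1)$. The floor is *met* if $S_c\ge qN_c$. Its *deficit* is $(qN_c-S_c)^+$.

*Lemma 3:*

(i) The inequality $S_c\ge qN_c$ persists as long as the floor of $c$ is at least $q$. Under floor $q$, each play reduces a positive deficit by $2-q$ or clears it.

(ii) Over an interval with floor $q$ and initial deficit $D$, the plays of $c$ up to and including its last concession satisfy $\Delta S_c\le q\Delta N_c+D+2$. If $D=0$, at most $\frac78\Delta N_c+1$ of its plays in the interval are conceded.

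(iii) Suppose the floors of $c$ and of all moves that can follow it are fixed, met, and at most $b$, where $b\ge1$. Then $\Delta S_c\le b\Delta N_c+O(1)$.

*Proof:* Part (i) is immediate. A conceded play ends with $S_c<qN_c+2$, which gives (ii), since concessions pay 2 and other plays pay at least 0. For (iii), use (ii) up to the last concession of $c$. Each later play of $c$ either pays at most 1 or leads to another move of the learner, so induction on height applies. ∎

The *base floors* are $a(h)$ for the quit at $h$ and 0 for real moves. A quit will never have a floor below its base floor. An initial quit, that is, a quit at an initial set, will never have a floor above $a(h)+2m$. So an initial quit always satisfies
$$S_c\le(a(h)+2m)N_c+2. \tag{6}$$

**3) The script.** Starting from the base floors, the script runs the following procedure for each initial information set in turn.

*Procedure* Close$(h)$. Number the real moves at $h$ as $1,\dots,k-1$. Each move at $h$ is *ready* or *waiting*. At first only the quit is ready. Waiting moves get floor $7/4$.

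- *Step 1 (lower).* Let $c$ be the ready move with the highest floor, and let $q$ be that floor. Put $d=\alpha$ if $c$ is real, $d=m$ if $c$ is an initial quit, and $d=\epsilon$ otherwise. Play $y_h$ until all valuations at $h$ are at most $q+d$, and go to Step 2. If before then some waiting move has valuation at least $7/4$, go to Step 4 instead.

- *Step 2 (raise).* Set the floor of $c$ to $q+2d$ and play $y_h$ until it is met. If before then the valuation of a waiting move exceeds $q+d$, the step *fails*: restore the floor $q$ and return to Step 1. Otherwise, if $c$ is real, go to Step 3. If $c$ is the quit, keep its new floor, set the floors of the real moves at $h$ to 0, and finish.

- *Step 3 (refill).* At each information set $h'$ that can be the next stop after $c$, raise the floor of the quit from $u(h')-\epsilon$ to $u(h')$. Play $y_c$ until $N_c$ has been multiplied by $1/\alpha$. Restore those floors, set the floor of $c$ to $q-k\alpha$, and return to Step 1.

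- *Step 4 (recurse).* Take a waiting move with valuation at least $7/4$, say number $j$. Keep its floor and set the floors of the other waiting moves to 0. Run Close$(h')$ for each $h'$ that can be the next stop after it. Then declare it ready, and give it as floor the largest number not above $3/2$ of the form $a(h)+(j+kr)\alpha$ with $r$ an integer. Restore floor $7/4$ for the remaining waiting moves and return to Step 1.

The following facts hold whatever the learner does.

In Step 1, the floors of the ready moves are met and differ from each other by at least $\alpha$. After a failed Step 2, a waiting move stays above $q+d$, so the next Step 1 can lead only to Step 4. In one call, Step 4 occurs at most $k-1$ times, so Step 2 fails at most $k-1$ times. Step 3 occurs at most $2/\alpha$ times. Hence the whole script has $O(1)$ *phases*, where a phase is one execution of Step 1, 2 or 3.

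In Step 2, each play of $c$ adds at least $1/2$ to $S_c-qN_c$. This quantity starts nonnegative and is below $2dN_c$ until the last play. Thus
$$\Delta N_c\le4dN_c+1\quad\text{in Step 2.} \tag{7}$$

**4) The script succeeds on clean intervals.** Define
$$X_t=mt+\#\{\text{rounds up to }t\text{ that contain a real move}\}.$$
It grows by at most 2 per round. Initial quits satisfy $mN_c\le X$, and all other moves satisfy $N_c\le X$.

Consider an interval of rounds in which the opponents run the script and, once it ends, play $y_\emptyset$ with the floors unchanged. Suppose that at its start $X=T$, every move has been made, and the base floors are met. Given $\eta>0$, call the interval *clean* if there is $\theta\in[1/\eta,T]$ such that:

- (C1) Each move is *heavy*, meaning $N_c\ge\theta$ at the start, or *light*, meaning $N_c\le\eta\theta$ at the end.
- (C2) At most $\eta\theta$ rounds contain a move with gap above $\eta$.
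- (C3) For each real move $c$, each stop $x$ and each subinterval, the number of unconceded plays of $c$ with next stop $x$ is within $\eta\theta$ of the sum of $P_y(x|c)$ over the unconceded plays of $c$. Here $y$ is the distribution in use in each round. The same holds for first stops.

A round is *regular* if it contains no light move and no move with gap above $\eta$. Only $O(\eta\theta)$ rounds are irregular. Together they change the valuation of a heavy move by $O(\eta)$.

*Lemma 4:* There is a constant $B$, depending only on $G$ and $\epsilon$, with the following property. If $\eta$ is small enough given $G$, $\epsilon$ and $m$, then the script occupies fewer than $BT$ rounds of a clean interval. After the script ends, no regular round of the interval contains a real move.

*Proof:* We first prove three statements together, by induction on time.

- (I) After Close$(h)$ finishes, only the quit is made at $h$ in regular rounds.
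- (II) In Step 3, only $c$ is made at $h$ in regular rounds.
- (III) In Step 1 or 2, let $e$ be a heavy ready move, with $e\ne c$ in Step 2. Then $e$ is not conceded in regular rounds, and over any initial part of the phase
$$\Delta S_e\le(q-\epsilon)\Delta N_e+O(\eta\theta). \tag{8}$$

*Proof of (I) and (II).* At the start of Step 2, all valuations at $h$ are at most $q+d$. If the step succeeds, the waiting moves are still at most $q+d$. By (8), the heavy ready moves other than $c$ are at most $q+d+O(\eta)$. Throughout the period covered by (I) or (II), we have $Q_c\ge q+2d$. Since $d\ge m$ and $\eta$ is small, the other heavy moves have gap above $\eta$. They keep such a gap, because only irregular rounds then change their valuations.

*Proof of (III).* When $e$ is made in a regular round, $Q_e\ge q-\eta$. If $e=c$, then $Q_e>q+d-\eta$. In both cases $Q_e$ exceeds the floor of $e$ by at least $m-\eta$. Since $(m-\eta)\theta\ge2$, the move is not conceded.

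If $e$ is the quit, it then pays 0, which gives (8). If $e$ is real and has not yet had a Step 3, then $q\ge\frac32-k\alpha\ge\frac54+\epsilon$. In this case Lemma 3(iii), applied with $b=5/4$ to the moves following $e$, gives (8).

In the remaining case, consider the latest Step 3 of $e$. Let $q_0$ be the value of $q$ in that step, and suppose it took $N_e$ from $\alpha n$ to $n$. For each information set $h'$ that can be the next stop after $e$, with quit $o$, call $S_o-(u(h')-\epsilon)N_o$ its *reserve*. We claim that at the end of that step
$$\text{every reserve is at least }\epsilon\kappa n/10,\qquad Q_e\le q_0+3\alpha+O(\eta). \tag{9}$$

By Lemma 3(ii), at least $(1-\alpha)n/8-1$ plays of $e$ in the step were unconceded. By (C3) and (I), each quit $o$ was therefore made at least $\kappa n/10$ times. The initial deficits of these quits, relative to the floors $u(h')$, total at most $\epsilon\alpha n$. Each play reduces a deficit by at least $3/4$ or clears it. So all the raised floors were met by the end, which proves the first part of (9).

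For the second part, note that $S_e\le(q_0+2\alpha)N_e+2$ at the start of the step and after each concession of $e$. By (I), (C3), (3) and Lemma 3(ii), the plays of $e$ after the last such moment pay at most
$$(a(h)-\epsilon)\Delta N_e+\epsilon\alpha n+O(\eta\theta).$$
Since $q_0>a(h)$, this proves (9).

Now follow $e$ from the end of that step until its next Step 3 or the end of Close$(h)$. Stop earlier if a reserve falls below 2 or $Q_e$ exceeds $13/8$. In this period the quits $o$ are not conceded. By (II), $e$ is not made in regular rounds of another move's Step 3. Nor is it made in regular rounds within a Step 4 at $h$, where another move has valuation at least $7/4$. Its regular plays are therefore of two kinds.

- There are unconceded plays under $y_h$, say $U$ of them. By (I), (C3) and (4), they pay at most $(a(h)-\epsilon)U+O(\eta\theta)$ in total. The same estimate holds on subintervals.
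- There are conceded plays in executions of Step 2 with $c=e$. There are at most $k$ such executions, and by (7) each has at most $4\alpha N_e+1$ plays.

The floor $q_0-k\alpha$ of $e$ is met, so
$$-k\alpha N_e\ \le\ S_e-q_0N_e\ \le\ 3\alpha N_e-\epsilon U+8k\alpha N_e+O(\eta N_e).$$
Solving for $U$ and adding the other plays gives
$$N_e-n\ \le\ 12k\alpha N_e/\epsilon\ \le\ \epsilon\kappa N_e/80,$$
and hence $N_e-n\le\epsilon\kappa n/40$. Each play of $e$ lowers a reserve by at most 2. By (9), every reserve stays at least $\epsilon\kappa n/20\ge4$, and $Q_e$ stays below $25/16$. So the early stop never occurs. The estimate for plays of the first kind now gives (8), because $q\ge a(h)$.

*Duration.* Suppose a phase at $h$ starts with $X=O(T)$. We first show that it contains $O(T)$ visits to $h$. In Step 3 this follows from (II). In Steps 1 and 2 we count the regular plays of each move.

- A waiting move with initial count $N$ reaches $7/4$ within $7N$ plays.
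- The plays of $c$ in Step 2 are bounded by (7), since $dN_c=O(T)$ at the start.
- Any other ready move is made only at valuation at least $q-\eta$. If its initial count is at most $X$, then (8) bounds its plays by $O(T)$.
- If such a move is an initial quit, it pays 0 in regular rounds and keeps valuation at least $a(h)\ge2\epsilon$. By (6), it has $O(T)$ plays.

Next let $c_1,\dots,c_r$ be the learner's moves leading to $h$, made at $h_1,\dots,h_r$, and put $h_{r+1}=h$. Each $c_j$ is the subject of a running Step 4, so its floor $7/4$ is met. Any other move $e$ at $h_j$ is made in regular rounds only when $Q_e\ge13/8$. On the other hand, $S_e-\frac32N_e\le O(T)$ throughout the phase, by (6) and Lemma 3(iii). So $e$ is made $O(T)$ times.

Let $v_j$ be the number of visits to $h_j$ in the phase. Lemma 3(ii) and (C3) give
$$v_{j+1}\ge\kappa v_j/8-O(T),\qquad v_1\ge\kappa\cdot(\text{length of the phase})-O(T).$$
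Since $v_{r+1}=O(T)$, the phase has length $O(T)$, and the next phase again starts with $X=O(T)$. There are $O(1)$ phases, which gives $B$. The last assertion of the lemma is (I) for the initial sets. ∎

**5) The opponents' rule.** Put
$$K=2B+4,\qquad J=|C|(|C|+2)+1,\qquad M=(K+1)^J,$$
$$m=\min\Big\{\alpha,\ \frac{\epsilon}{2M(4B+2)}\Big\}.$$
Choose $\eta<1$ as in Lemma 4, and let
$$\delta=\frac{m\,\eta^{|C|+2}}{2LM}.$$

The opponents first play $y_\emptyset$ with the base floors, until every move has been made and every floor is met. This stage ends almost surely. Otherwise, by part 1 of Definition 3 and induction down the tree, every move would be made infinitely often, and Lemma 3(i) would clear all deficits.

Play is then divided into *epochs*. An epoch that starts with $X=T$ ends when $X$ first reaches $KT$. In each epoch the opponents restore the base floors, run the script, and then play $y_\emptyset$. If the script has used $BT$ rounds without ending, they abandon it, restore the base floors, and play $y_\emptyset$ for the rest of the epoch.

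We claim that almost surely, from some point on, any $J$ consecutive epochs include a clean one. Let $T_1$ be the value of $X$ at the start of the first. For large $T_1$, each epoch multiplies $X$ by at most $K+1$, so all $J$ epochs end by round $MT_1/m$.

By $\delta$-myopia, for large $t$, at most $2L\delta t/\eta$ of the first $t$ rounds contain a move with gap above $\eta$. In our $J$ epochs, this is at most $\eta^{|C|+1}T_1$ rounds. The discrepancies in (C3) are increments of finitely many martingales with bounded steps, because concessions are determined by the history. By the strong law, they are also at most $\eta^{|C|+1}T_1$ for large $T_1$.

Consider the thresholds $\theta_r=\eta^rT_1$ for $r=0,\dots,|C|+1$. Each count $N_c$ crosses each threshold at most once, so one of the $J$ epochs has no crossing. In that epoch, one of the $|C|+1$ intervals $[\theta_{r+1},\theta_r)$ contains no count. Then (C1)–(C3) hold with $\theta=\theta_r$. By Lemma 4 the script is not abandoned, and the epoch is clean. This proves the claim.

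Take a clean epoch that starts with $X=T$ and ends in round $s$. By Lemma 4, the number of rounds up to $s$ that contain a real move is at most
$$T+BT+O(\eta\theta)\le KT/2\le X_s/2 .$$
Hence $X_s\le2ms$. Another clean epoch ends within $J$ further epochs. Therefore
$$X_t\le2mMt\qquad\text{for all large }t. \tag{10}$$

It remains to bound the payoff. The values of $X$ at the starts of epochs grow at least by the factor $K$. So, apart from rounding, scripts occupy at most $2BX_t$ of the first $t$ rounds, and $y_\emptyset$ is played in all the others. By (5) and the strong law, the sum of $u$ over the first stops of these $t$ rounds is at most
$$\big(\gamma(G)+(5L+1)\epsilon\big)t+4BX_t+o(t).$$
By (6), the quits at an initial set $h$ pay at most $u(h)$ each on average, up to a bounded total. Rounds that contain a real move pay at most $2X_t$ in total. With (10) and the choice of $m$,
$$\limsup_{t\to\infty}\bar f_t\le\gamma(G)+(5L+1)\epsilon+2mM(4B+2)\le\gamma(G)+(5L+2)\epsilon .\qquad∎$$

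### C. Proof of Theorem 3

Take the tree of $G^+$ for Example 1 with $n=2$. Let $\delta$ be given by Theorem 2 for $\epsilon=1/4$, and put $\epsilon_0=\min\{\delta/2,1/4\}$. Fix a response map.

Suppose that at some valuation vector $Q\in[0,2]^4$, the expected gap of the move chosen by some type exceeds $\delta$. Give the payoff $Q_c$ to every terminal node reached through move $c$. Once all four moves have been made, the valuations equal $Q$ forever. The maxmin payoff is the average, over the two types, of their highest valuation. By the strong law, the learner's long-run average is at least $\delta/2$ lower.

Otherwise, the expected gap is at most $\delta$ for both types at every $Q\in[0,2]^4$. The probabilities are bounded away from zero, so the map defines a $\delta$-myopic rule for the original payoffs of $G^+$. By Theorem 2, the opponent holds it to at most $1/4$, while the maxmin payoff is $1/2$. ∎
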